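\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[All optimal quantizers for nonuniform distributions]{All optimal quantizers for two families of nonuniform distributions on Sierpi\'nski carpets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be the self-similar measure with weights $p_1,\dots,p_4$ on the four-corner Sierpi\'nski carpet of ratio $r$. We determine all optimal sets of $n$-means and the $n$th quantization error, for every $n$, in two cases: for the weights $(\frac18,\frac18,\frac38,\frac38)$ with $r\le\frac13$, and for arbitrary positive weights with $r\le\frac18\min_ip_i$. For the former weights and $r=\frac13$, an induction formula was stated by Roychowdhury. We show that it fails for $n=7,8,9$ and for all sufficiently large $n$. For this measure we give the correct induction formula, a nonrecursive description of the optimal sets, their number, and the value of the quantization coefficient.
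\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to approximate it as well as possible by a prescribed number of points. For a Borel probability measure $P$ on $\R^d$, the \emph{distortion error} of a finite set $\alpha$ is $\int\min_{a\in\alpha}\|x-a\|^2dP(x)$, and the $n$th \emph{quantization error} is
\[V_n=\inf\Big\{\int\min_{a\in\alpha}\|x-a\|^2\,dP(x):\alpha\subset\R^d,\ 1\le\card(\alpha)\le n\Big\}.\]
A set attaining the infimum is an \emph{optimal set of $n$-means}, and $\mathcal C_n$ denotes the family of these sets. A \emph{Voronoi partition} for $\alpha$ is a Borel partition $(A_a)_{a\in\alpha}$ such that $a$ is a nearest point of $\alpha$ to every $x\in A_a$. We shall use the following standard facts (see \cite[Section~4]{GL1}).

\begin{prop}
Suppose that the support of $P$ is compact and infinite. Then optimal sets of $n$-means exist and have exactly $n$ points. In a Voronoi partition for such a set, each $A_a$ has positive measure and has centroid $a$.
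\end{prop}

Optimal sets are known for all $n$ only for rather special measures. Graf and Luschgy \cite{GL2} found them for the classical Cantor distribution, and L.~Roychowdhury \cite{LR} gave an induction formula for a nonuniform Cantor distribution on the line. In higher dimensions, Kreitmeier \cite{K} solved the problem for uniform distributions on Cantor-like sets, under a separation condition and a monotonicity condition on the first differences of the errors. \c C\"omez and M.~K.~Roychowdhury \cite{CR} studied the uniform distribution on the planar Cantor dust of ratio $\frac13$.

Let $e_1=(0,0)$, $e_2=(1,0)$, $e_3=(0,1)$, $e_4=(1,1)$, and $S_i(x)=rx+(1-r)e_i$, where $0<r\le\frac13$. Given positive weights $p_1,\dots,p_4$ with sum $1$, let $P$ be the probability measure satisfying $P=\sum_ip_iP\circ S_i^{-1}$. As in \cite{R}, we call its support a Sierpi\'nski carpet. The main theorem of M.~K.~Roychowdhury \cite{R} concerns $r=\frac13$ and the weights $(\frac18,\frac18,\frac38,\frac38)$. It asserts that one passes from an optimal set of $n$-means to an optimal set of $(n+1)$-means by a local refinement at a cell of largest error. This is not correct. The rule gives the value $\frac{31}{2592}$ for $V_8$ (see \cite[Section~4]{R}), whereas one point in each lower square and three in each upper square achieve $\frac{27}{2592}$. Moreover, the arguments of \cite{R} assume that optimal sets for small $n$ are symmetric, and that every optimal cell consists of one or two basic squares. We therefore rely on no result of that paper, although the local configurations proposed there turn out to be the right ones.

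In this paper we put $p=\min_ip_i$ and work under either of the following hypotheses:
\begin{itemize}
\item[(A)] $(p_1,p_2,p_3,p_4)=(\frac18,\frac18,\frac38,\frac38)$ and $0<r\le\frac13$;
\item[(B)] the weights are arbitrary and $0<r\le p/8$.
\end{itemize}
Propositions~\ref{two}, \ref{three} and~\ref{small} give the optimal sets of two- and three-means. Theorem~\ref{main}, our main result, gives all optimal sets and the quantization error for every $n$: one must carry out the $n-1$ refinements that \emph{decrease} the error most. In Section~4 we deduce explicit formulas for the measure of \cite{R}, compute the quantization coefficient in the nonarithmetic case, and prove that the rule of \cite{R} fails for all large $n$. We also show that $p/8$ in (B) cannot be replaced by $3p$.

The main difficulty is to show that for $n\ge4$ no optimal cell is shared between two first-level squares; for $r=\frac13$ these squares are closer to each other than their diameter. We charge a price for each point, with a discount for points lying outside a fixed square. The discount is chosen so that the resulting lower bound passes from one level of the construction to the next. Pricing the points and certifying optimality by dual variables are familiar devices in finite clustering problems (see \cite{JV,NW,A}). Selecting by marginal gain is classical in resource allocation \cite{Fo}. All numerical steps below can be checked by hand.

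\section{Preliminaries}

Let $I=\{1,2,3,4\}$, and let $I^*$ be the set of finite words over $I$, including the empty word $\emptyset$. Put $w_i=p_ir^2$. For $\omega=\omega_1\cdots\omega_\ell$ write $S_\omega=S_{\omega_1}\circ\cdots\circ S_{\omega_\ell}$ and $w_\omega=w_{\omega_1}\cdots w_{\omega_\ell}$.

Let $\bar e=\sum_ip_ie_i$ and $\eps_i=e_i-\bar e$. \emph{In Sections~2 and~3 we use the coordinates $(x-\bar e)/(1-r)$.} To return to the original coordinates, one multiplies all errors by $(1-r)^2$. Now $S_i(x)=rx+\eps_i$, and the unit square becomes
\[J=\tfrac1{1-r}\conv\{\eps_i:i\in I\}\ \subset\ Q:=\tfrac32\conv\{\eps_i:i\in I\}.\]
The \emph{basic squares} are the sets $J_\omega=S_\omega(J)$. The measure $P$ is the law of $X=(X_1,X_2)=\sum_{k\ge0}r^k\eps_{i_k}$, where the $i_k$ are independent with law $(p_i)$. Thus $EX=0$ and $V:=V_1=E\|X\|^2$. We write $U=X-\eps_{i_0}$. This vector is independent of $i_0$ and has the law of $rX$.

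For a Borel set $A$ of positive measure, write
\[m=m(A)=P(A),\qquad c=c(A)=E(X\mid X\in A),\qquad \iota=\iota(A)=\dist(c,\partial Q).\]
The \emph{error} of a finite partition $(A_j)$ is
\begin{equation}\label{err}
\sum_j\int_{A_j}\|x-c(A_j)\|^2dP=V-\sum_jm(A_j)\|c(A_j)\|^2.
\end{equation}
Null sets are ignored in all partitions. For points $z_j$ with masses $M_j$ and centroid $\bar z$, we have
\begin{equation}\label{pair}
\sum_jM_j\|z_j-\bar z\|^2=\frac{\sum_{j<l}M_jM_l\|z_j-z_l\|^2}{\sum_jM_j}.
\end{equation}

The \emph{cost} of a block $B\subset I$ is the quantity \eqref{pair} for the points $\eps_i$ with masses $p_i$, $i\in B$. The cost of a partition of $I$ is the sum of the costs of its blocks. If the squares $J_i$ are grouped according to the blocks, the resulting partition has error $r^2V$ plus this cost. Let $W_k$ be the least cost of a partition of $I$ into $k$ blocks, and call a partition attaining it a \emph{minimal $k$-partition}. Then $W_4=0$ and $(1-r^2)V=W_1\le\frac12$. Put
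\[g_k=W_k-W_{k+1}\quad(k=1,2,3),\qquad \lambda_0=g_1\max_iw_i.\]
Under (A), the only minimal $2$- and $3$-partitions are $\{\{1,3\},\{2,4\}\}$ and $\{\{1,2\},\{3\},\{4\}\}$, and
\[(g_1,g_2,g_3)=(\tfrac14,\tfrac18,\tfrac1{16}),\qquad V\le\tfrac{63}{128},\qquad Q=[-\tfrac34,\tfrac34]\times[-\tfrac98,\tfrac38].\]
In this case $X_1$ and $X_2$ are independent, and $X_1$ is symmetric.

\begin{lemma}\label{mono}
Under \textup{(A)} or \textup{(B)}, we have $g_1\ge W_1/2\ge g_2\ge g_3\ge p/2>\lambda_0$.
\end{lemma}

\begin{proof}
Splitting $I$ according to the coordinate of larger variance gives $g_1\ge W_1/2$. Hence $g_2\le W_2\le W_1/2$. The block $\{i,j\}$ costs $b_{ij}=p_ip_j\|e_i-e_j\|^2/(p_i+p_j)$, so $g_3=W_3=\min b_{ij}\ge p/2$. By \eqref{pair}, the cost of a block with three elements is a positive combination of three of the $b_{ij}$, with coefficients summing to $2$. So every $2$-partition costs at least $2W_3$, that is, $g_2\ge g_3$. Finally, $\lambda_0\le r^2/2<p/2$ in both cases.
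\end{proof}

\begin{defi}
A \emph{step} is a pair $(\omega,k)\in I^*\times\{1,2,3\}$, and its \emph{gain} is $w_\omega g_k$. Steps are partially ordered by the relations
\[(\omega,1)\prec(\omega,2)\prec(\omega,3)\prec(\omega i,1)\qquad(i\in I).\]
A finite set $T$ of steps is \emph{closed} if it contains all predecessors of its elements. It is \emph{greedy} if no step outside $T$ has larger gain than a step in $T$.

A \emph{leaf} of a closed set $T$ is a word $\omega$ such that $T$ contains all strict predecessors of $(\omega,1)$ but not $(\omega,3)$. For a leaf put $k_\omega=\min\{k:(\omega,k)\notin T\}$. Choose a minimal $k_\omega$-partition for each leaf $\omega$, and for each of its blocks $B$ form the cell $\bigcup_{i\in B}J_{\omega i}$. The set of centroids of all these cells is a \emph{set of type $T$}.
\end{defi}

By Lemma~\ref{mono}, gains do not increase along $\prec$, so closed greedy sets of every size exist. List all gains with multiplicity as $\gamma_1\ge\gamma_2\ge\cdots$. The first four are $g_1,g_2,g_3,\lambda_0$. For $n\ge1$ and $\lambda>0$ define
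\[v_n=V-\sum_{j<n}\gamma_j,\qquad F(\lambda)=\min_{n\ge1}(v_n+n\lambda)=V+\lambda-\sum_j(\gamma_j-\lambda)_+.\]
In particular $F(\gamma_n)=v_n+n\gamma_n$.

\begin{lemma}\label{upper}
Assume \textup{(A)} or \textup{(B)}. The cells defined by a closed set $T$ form a partition with $\card(T)+1$ members and error $V-\sum_{(\omega,k)\in T}w_\omega g_k$. In particular $V_n\le v_n$. Moreover, $F(\lambda)=\sum_iw_iF(\lambda/w_i)$ for $0<\lambda\le\lambda_0$.
\end{lemma}

\begin{proof}
Adding the step $(\omega,k)$ replaces a minimal $k$-partition in $J_\omega$ by a minimal $(k+1)$-partition, which lowers the error by $w_\omega g_k$. This proves the first two assertions. For the last, separate the three steps $(\emptyset,k)$ in the sum defining $F$, and use $V-g_1-g_2-g_3=r^2V=\sum_iw_iV$.
\end{proof}

The next lemma restricts the position of the centroid of a set of given mass.

\begin{lemma}\label{lorenz}
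Assume \textup{(A)}.

$(i)$ For an event $B$ of probability $t$, we have $|E(X_11_B)|\le t(1-t)$.

$(ii)$ Let $A$ have mass $m>0$ and centroid $(c_1,c_2)$. Put $\xi=\frac34-|c_1|$, $\eta=c_2+\frac98$ and $t=\min(m,\frac18)$. Then
\[\eta\ge\tfrac32t,\qquad \xi+\eta\ge5t,\qquad 3\xi+\eta\ge10\min(t,\tfrac1{16}).\]
\end{lemma}

\begin{proof}
Write $Z\cx Z'$ if $Ef(Z)\le Ef(Z')$ for all convex $f$. This order is preserved by independent sums, and $sZ\cx Z$ if $EZ=0$ and $0\le s\le1$. So every affine function of $\sum_k r^k\eps_{i_k}$ increases in this order with $r$. The mean of the lowest fraction $t$ of the law of $Z$ is
\[L_Z(t)=\max_{u\in\R}\big(u-t^{-1}E(u-Z)_+\big).\]
We have $E(Z\mid B)\ge L_Z(t)$ if $B$ has probability at least $t$, and $L_Z\ge L_{Z'}$ if $Z\cx Z'$.

For $r=\frac12$ the first coordinate of the series is uniform on $[-1,1]$. Hence $L_{\pm X_1}(t)\ge t-1$, which is $(i)$.

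For $(ii)$ we may assume $c_1\ge0$. It suffices to bound $L$ for the corresponding combinations of $Z_1=\frac34-X_1$ and $Z_2=X_2+\frac98$ when $r=\frac13$. Then $Z_1=\sum_{k\ge0}3^{-k}b_k$ and $Z_2=\sum_{k\ge0}3^{-k}b_k'$, with independent digits in $\{0,1\}$ of means $\frac12$ and $\frac34$, respectively.

We use the cut criterion (cf.\ \cite{KN}): if two densities have equal means, and the first is at least the second on an interval and at most the second elsewhere, then the first is smaller in the convex order. To see this, subtract from a convex function its secant line over that interval.

Let $Z$ be uniform on $[0,\frac94]$. Then $b_0'+Z/3$ has the same mean as $Z$, and its density is $1$ on $[1,\frac74]$ and at most $\frac13<\frac49$ elsewhere. So $b_0'+Z/3\cx Z$, and iteration gives $Z_2\cx Z$. Next let $Z$ be uniform on $[0,\frac{15}4]$. Then $b_0+b_0'+Z/3$ has the same mean as $Z$, and its density is at least $\frac3{10}>\frac4{15}$ on $[1,\frac{13}4]$ and at most $\frac1{10}$ elsewhere. So $Z_1+Z_2\cx Z$. Consequently $L_{Z_2}(s)\ge\frac98s$ and $L_{Z_1+Z_2}(s)\ge\frac{15}8s$ for $0<s\le1$.

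The lowest quarter of $Z_2$, the lowest eighth of $Z_1+Z_2$ and the lowest half of $3Z_1+Z_2$ correspond to the events $b_0'=0$, $b_0=b_0'=0$ and $b_0=0$, respectively. Therefore
\begin{align*}
L_{Z_2}(s)&=\tfrac13L_{Z_2}(4s)\ge\tfrac32s&&(s\le\tfrac14),\\
L_{Z_1+Z_2}(s)&=\tfrac13L_{Z_1+Z_2}(8s)\ge5s&&(s\le\tfrac18),\\
L_{3Z_1+Z_2}(s)&=L_{Z_1+Z_2}(2s)\ge10s&&(s\le\tfrac1{16}).
\end{align*}
This proves $(ii)$.
\end{proof}

\section{Optimal sets of $n$-means for all $n\ge2$}

We begin with two- and three-means under (A). Put $\sigma_2(A)=m(\|c\|^2+\frac14)$.

\begin{prop}\label{two}
Assume \textup{(A)}. Then $\sigma_2(A)\le\frac14$ for every $A$. Moreover, $V_2=v_2$, and the only optimal set of two-means consists of the centroids of $J_1\cup J_3$ and $J_2\cup J_4$.
\end{prop}

\begin{proof}
Let $M=m(1-m)$. Let $t$ be the conditional probability of $X\in A$ given $X_2$, and let $v\in[0,M]$ be its variance. By independence and Lemma~\ref{lorenz}$(i)$, we have $|mc_1|\le E\,t(1-t)=M-v$. By the Cauchy--Schwarz inequality, $(mc_2)^2\le vEX_2^2\le\frac{27}{128}v$. Thus
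\begin{equation}\label{eq2}
m^2\|c\|^2\le(M-v)^2+\tfrac{27}{128}v\le\tfrac14M,
\end{equation}
which says that $\sigma_2(A)\le\frac14$.

By \eqref{err}, the partition $\{A,A^c\}$ has error $V-m^2\|c\|^2/M\ge V-\frac14=v_2$. Equality in \eqref{eq2} with $M>0$ forces $v=0$ and $M=\frac14$, and so $|mc_1|=\frac14=E(X_1)_+$. Then $A$ is almost surely $\{x_1>0\}$ or $\{x_1<0\}$.
\end{proof}

For three-means we compare $P$ with a measure on the grid $G=\{0,1,2,3\}^2$. A point $z$ in row $j$, that is, with $z_2=j$, receives the weight $\nu_j$ and the price $\pi(z)$ shown in Table~\ref{tab1}.

\begin{table}[ht]
\begin{tabular}{|c|c|cccc||cccc|}
\hline
$j$&$\nu_j$&$\pi(0,j)$&$\pi(1,j)$&$\pi(2,j)$&$\pi(3,j)$&$C_j(1)$&$C_j(2)$&$C_j(3)$&$C_j(4)$\\
\hline
0&1&4.3&2&2&4.3&4.3&5.8&6.3&7.6\\
1&3&2.9&1.5&1.5&2.9&8.7&11.7&11.7&11.4\\
2&3&1&1&1&1&3&4.5&3&$-3$\\
3&9&41/36&41/36&41/36&41/36&10.25&16&12.75&$-4$\\
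\hline
\end{tabular}
\medskip
\caption{Weights, prices and row maxima. All entries are exact.}\label{tab1}
\end{table}

\begin{lemma}\label{grid}
For all $a\in\R^2$, we have $\Psi(a):=\sum_{z\in G}\nu_{z_2}\big(\pi(z)-\|z-a\|^2\big)_+\le16$.
\end{lemma}

\begin{proof}
For a subset $B$ of row $j$ with mean abscissa $\bar x$, put
\[C(B)=\nu_j\sum_{z\in B}\big(\pi(z)-(z_1-\bar x)^2\big).\]
Table~\ref{tab1} lists the maximum $C_j(k)$ of $C(B)$ over subsets with $k$ points; we set $C_j(0)=0$. If $a=(x,y)$, then row $j$ contributes to $\Psi(a)$ at most
\[R_j=\max_{0\le k\le4}\big(C_j(k)-\nu_jk(y-j)^2\big).\]

Let $a=(x,y)$ maximize $\Psi$. Let $B_j$ be the set of points of row $j$ giving positive terms, $k_j$ its size, $\bar x_j$ its mean abscissa, and $M_j=\nu_jk_j$. By maximality, $a$ is the weighted centroid of $\bigcup_jB_j$. So \eqref{pair} gives
\begin{equation}\label{psi}
\Psi(a)=\sum_jC(B_j)-\frac{\sum_{j<l}M_jM_l\big((j-l)^2+(\bar x_j-\bar x_l)^2\big)}{\sum_jM_j}.
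\end{equation}

\emph{Case $y\le1$.} Here $k_2=k_3=0$, and we apply \eqref{psi}. If $k_0\le1$ or $k_1=0$, then $\Psi(a)\le4.3+11.7=16$. If $k_0\ge2$ and $k_1=1$, then $\Psi(a)\le16.3-\frac65$. Now let $k_1\ge2$. For $k_0=2$ and $k_0=3$ we get the bounds $17.5-\frac32$ and $18-2$, respectively. For $k_0=4$, either $C(B_1)\le7.9$ and $\Psi(a)\le15.5$, or the abscissas of $B_1$ are, up to reflection, $\{0,1\}$, $\{0,1,2\}$ or $\{0,1,2,3\}$. These give $19.3-\frac{24}5$, $19.3-\frac{45}{13}$ and $19-3$. None of the bounds exceeds $16$.

\emph{Case $1\le y\le1.9$.} Here $R_3=0$, the maximum $R_1$ is attained at $k=2$, and each of $R_0,R_2$ is attained at $k=1$ or $k=2$. The four resulting quadratics in $y$ have the maxima
\[19-\tfrac{18}5,\qquad 20.5-\tfrac{54}{11},\qquad 20.5-\tfrac{66}{13},\qquad 22-\tfrac{48}7,\]
all less than $16$.

\emph{Case $1.9\le y\le2.25$.} For $y\le2.1$ we have $\sum_jR_j\le0.69+6.84+4.5+2.96<16$. For $y\ge2.1$ we have $\sum_jR_j\le0+5.07+4.5+5.875<16$.

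\emph{Case $y\ge2.25$.} The prices show that $k_0=0$, $k_1\le1$, $k_2\le2$ and $k_3\le3$, and that each $B_j$ consists of consecutive points. Also $k_3\ge1$, since $a$ is the centroid. If $k_j$ and $k_l$ are positive and of different parity, then $|\bar x_j-\bar x_l|\ge\frac12$. With this, \eqref{psi} gives the following upper bounds, rounded upwards.
\[
\begin{array}{c|cccccc}
(k_1,k_2)&(0,0)&(0,1)&(0,2)&(1,0)&(1,1)&(1,2)\\ \hline
k_3=1&10.25&11&10.25&9.95&12.35&12.45\\
k_3=2&16&15.79&16&13.78&14.95&15.87\\
k_3=3&12.75&13.05&11.12&10.65&11.91&10.7
\end{array}
\]
This completes the proof.
\end{proof}

Assume (A). Almost surely $U$ lies in the interior of the square $Q/3$. Given $X$, choose a random vertex $U'$ of $Q/3$, with independent coordinates and conditional mean $U$. Put $Y=\eps_{i_0}+U'$, so that $E(Y\mid X)=X$. The vector $U'$ is independent of $i_0$, and its coordinates are independent, centred and two-valued. Hence it has the law of $\eps_{i_0}/2$. It follows that $Z:=2Y+(\frac32,\frac94)$ takes each value $z\in G$ with probability $\nu_{z_2}/64$. Define
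\[\sigma_3(A)=E\Big[\big(\tfrac14\pi(Z)-\|Y-c(A)\|^2\big)1_A(X)\Big].\]
We have $\frac14E\pi(Z)=\frac{23}{64}$, $E\|Y\|^2=\frac{35}{64}$ and $E[Y1_A(X)]=mc$. So, for every partition $(A_j)$,
\begin{equation}\label{sums}
\sum_jm(A_j)\|c(A_j)\|^2=\sum_j\sigma_3(A_j)+\tfrac3{16}=\sum_j\sigma_2(A_j)-\tfrac14.
\end{equation}

\begin{prop}\label{three}
Assume \textup{(A)}. Then $\sigma_3(A)\le\frac1{16}$ and $\sigma_3(A)<\frac98m$ for every $A$ of mass $m>0$. Moreover, $V_3=v_3$, and the only optimal set of three-means consists of the centroids of $J_1\cup J_2$, $J_3$ and $J_4$.
\end{prop}

\begin{proof}
The second inequality holds because $\pi<4.5$. By Lemma~\ref{grid},
\begin{equation}\label{fuzzy}
E\big[f(Z)\big(\tfrac14\pi(Z)-\|Y-a\|^2\big)\big]\le\tfrac{16}{4\cdot64}=\tfrac1{16}
\end{equation}
for all $f:G\to[0,1]$ and $a\in\R^2$. Take $a=c(A)$, and let $f(z)$ be the probability of $X\in A$ given $Z=z$. This gives the first inequality.

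Suppose that $\sigma_3(A)=\frac1{16}$ and that $0<f(z)<1$ for some $z$. Then the coefficient of $f(z)$ in \eqref{fuzzy} vanishes. As $\pi>0$, the corresponding value of $Y$ differs from $a$. Raising $f(z)$ to $1$ therefore preserves equality in \eqref{fuzzy}, but moves the $f$-weighted centroid of $Y$ away from $a$. Replacing $a$ by the new centroid contradicts \eqref{fuzzy}. So $f$ takes only the values $0$ and $1$. Given $X$, every vertex of $Q/3$ is almost surely chosen with positive probability. Hence $A$ is almost surely a union of squares $J_i$.

By \eqref{err} and \eqref{sums}, a partition into three sets has error at least $V-\frac38=v_3$. In the case of equality its members are unions of squares $J_i$, so it comes from the minimal $3$-partition.
\end{proof}

Under (B), a random rounding argument takes the place of these computations.

\begin{prop}\label{small}
Assume \textup{(B)}, and let $k\in\{2,3\}$. Then $V_k=v_k$, and every optimal set of $k$-means is the set of centroids given by a minimal $k$-partition.
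\end{prop}

\begin{proof}
By induction we may assume $V_{k-1}=v_{k-1}$. Since $r\le p/8\le\frac1{32}$, the square $rJ$, which contains $U$ and $0$, has diameter at most $h:=0.183\,p<0.046$. Let $a_1,\dots,a_k$ be optimal, with Voronoi partition $(A_j)$. Put
\[t_{ij}=P(A_j\mid J_i),\qquad x_{ij}=\|\eps_i-a_j\|,\qquad u_{ij}=E(U1_{A_j}(X)\mid X\in J_i).\]
If $0<t_{ij}<1$, then $u_{ij}$ is $t_{ij}(1-t_{ij})$ times the difference of the means of $U$ on $J_i\cap A_j$ and on $J_i\setminus A_j$. Otherwise $u_{ij}=0$. Therefore
\[V_k\ge r^2V+\sum_{i,j}p_i\big(t_{ij}x_{ij}^2-2h\,t_{ij}(1-t_{ij})x_{ij}\big).\]

Place each $i\in I$ independently into a block $B_j$ with probability $t_{ij}$. Since the mass of $B_j$ is at most $1$, its cost is at most
\[\sum_{i\in B_j}p_ix_{ij}^2-\Big\|\sum_{i\in B_j}p_i(\eps_i-a_j)\Big\|^2.\]
Taking expectations, and bounding a second moment below by the variance, we get
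\[W_k\le\sum_{i,j}\big(p_it_{ij}x_{ij}^2-p_i^2t_{ij}(1-t_{ij})x_{ij}^2\big).\]
As $v_k=r^2V+W_k$ and $1-t_{ij}=\sum_{l\ne j}t_{il}$, it follows that
\[0\ge V_k-v_k\ge\sum_i\sum_{j<l}t_{ij}t_{il}\big((p_ix_{ij}-h)^2+(p_ix_{il}-h)^2-2h^2\big).\]

Suppose that some square is divided between two cells. Then one of the brackets, with indices $i,j,l$ say, is nonpositive. Hence
\[\|a_j-a_l\|\le x_{ij}+x_{il}\le4h/p_i,\qquad \max(x_{ij},x_{il})\le(1+\sqrt2)h/p_i<0.442.\]
Let $A=A_j\cup A_l$ and $m=P(A)$. Choose $e\in\{\pm1\}^2$ with $e\cdot(\eps_{i'}-\eps_i)\ge1$ for all $i'\ne i$. Then
\[1-p_i/m\le E\big(e\cdot(X-U-\eps_i)\mid X\in A\big)\le\sqrt2\,(0.442+0.046)<0.7,\]
so $m\le\frac{10}3p_i$. By \eqref{pair}, merging $A_j$ and $A_l$ increases the error by at most
\[\frac m4\|a_j-a_l\|^2\le\frac{40h^2}{3p_i}<0.45\,p<g_{k-1}.\]
This gives $V_{k-1}<v_k+g_{k-1}=v_{k-1}$, a contradiction. So the cells are unions of squares $J_i$, and the assertions follow.
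\end{proof}

We turn to general $n$. Let $D=\frac32$ under (A), and $D=7/p$ under (B). In both cases $rD\le1-\frac32r$, and the right side is the width of the gaps between the squares $S_i(Q)\subset Q$. Define
\[\theta(t)=\begin{cases}1-2t^2,&0\le t\le\frac12,\\ 2(1-t)_+^2,&t\ge\frac12,\end{cases}
\qquad\quad \chi(a)=\theta(\delta_1/D)\,\theta(\delta_2/D),\]
where $\delta_s$ is the distance from the $s$th coordinate of $a$ to the $s$th projection of $Q$. Thus $0\le\chi\le1$, and $\chi=1$ on $Q$.

\begin{lemma}\label{chi}
For every $a\in\R^2$, we have $\sum_i\chi(S_i^{-1}a)\le\chi(a)$ and $\chi(a)\ge\theta(\dist(a,Q)/D)$.
\end{lemma}

\begin{proof}
The sum factors over the two coordinates. So it suffices to show that
\[\theta\Big(\frac{\dist(x,L')}{rD}\Big)+\theta\Big(\frac{\dist(x,L'')}{rD}\Big)\le\theta\Big(\frac{\dist(x,L)}D\Big)\]
whenever $L',L''$ are subintervals of an interval $L$ separated by a gap of width at least $rD$. If $x$ is in the gap, this follows from $\theta(t)+\theta(1-t)=1$ on $[0,1]$ and the monotonicity of $\theta$. Otherwise one term on the left vanishes, and monotonicity suffices.

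The function $s\mapsto\log\theta(\sqrt s)$ vanishes at $0$. Its derivative is $-2/(1-2s)$ on $[0,\frac14]$ and $-1/(\sqrt s-s)$ on $[\frac14,1)$, and is therefore decreasing. So the function is concave, hence subadditive. This gives the second inequality.
\end{proof}

Fix $\lambda>0$ and put $m_0=2\lambda/D^2$. For a set $A$ of positive measure and a point $a$, define
\[K(A,a)=m\|c-a\|^2+\lambda\chi(a),\qquad H(A)=\frac{m(D+\iota)^2}{1+m/m_0}.\]
Call $A$ \emph{heavy} if $H(A)>\lambda$, and \emph{light} otherwise.

\begin{lemma}\label{charge}
If $A$ is heavy, then $K(A,a)\ge\lambda$, with strict inequality for $a\notin Q$. If $A$ is light, then
\[K(A,a)\ge H(A)\ge m\big((D+\iota)^2-\tfrac12D^2\big)\ge\tfrac12mD^2.\]
\end{lemma}

\begin{proof}
For $a\in Q$ we have $K\ge\lambda$. Let $\delta=\dist(a,Q)>0$. Then $\|c-a\|\ge\delta+\iota$, so
\[K\ge f(\delta):=m(\delta+\iota)^2+\lambda\theta(\delta/D).\]
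If $\delta\ge D/2$, then $f(\delta)=m(\delta+\iota)^2+m_0(D-\delta)_+^2\ge H$ by the Cauchy--Schwarz inequality. If $0<\delta\le D/2$, then
\[f(\delta)-\lambda=\delta^2\big(m(1+\iota/\delta)^2-m_0\big)\ge(2\delta/D)^2\big(f(D/2)-\lambda\big)\ge(2\delta/D)^2(H-\lambda).\]
These estimates give the assertions about $K$. Finally, $H=m(D+\iota)^2-mH/m_0$, and $H/m_0\le D^2/2$ if $A$ is light.
\end{proof}

\begin{lemma}\label{light}
Assume \textup{(A)}, and let $\lambda\ge\frac18$. Then $H(A)>\sigma_2(A)$ for every light set $A$.
\end{lemma}

\begin{proof}
Put $R=\|c\|^2+\frac14$ and $\Delta=(\frac32+\iota)^2-R$. By Lemma~\ref{charge} and $m_0\ge\frac19$, the ratio $H/m$ is at least $(\frac32+\iota)^2-\frac98$ and at least $(\frac32+\iota)^2/(1+9m)$. So it suffices to prove that
\[\Delta>\min(\tfrac98,\,9mR).\]
This is clear if $R<\frac98$, so let $R\ge\frac98$. Let $\xi,\eta,t$ be as in Lemma~\ref{lorenz}$(ii)$. The minimum is unchanged if $m$ is replaced by $t$. Also $c_2^2\ge\frac5{16}$, so $c_2<-\frac12$. Hence $\eta<\frac58$ and $\iota=\min(\xi,\eta)$. We have
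\begin{align*}
R&=\tfrac{133}{64}-\xi(\tfrac32-\xi)-\eta(\tfrac94-\eta),\\
\Delta&=\tfrac{11}{64}+\xi(\tfrac32-\xi)+\eta(\tfrac94-\eta)+3\iota+\iota^2.
\end{align*}
We apply Lemma~\ref{lorenz}$(ii)$ in three cases.

\emph{Case $\xi\le\eta$.} Here $\Delta=\frac{11}{64}+\frac32(3\xi+\eta)+\eta(\frac34-\eta)$. If $t\ge\frac1{16}$, then $3\xi+\eta\ge\frac58$ and $\frac5{32}\le\eta<\frac58$, so $\Delta\ge\frac{11+60+5}{64}>\frac98$. If $t\le\frac1{16}$, then $\Delta\ge\frac{11}{64}+15t$ and $\eta\ge\frac52t$. Thus $R\le\frac{133}{64}-\frac{13}8\eta\le\frac{133}{64}-4t$, and
\[9tR\le15t+(4t-36t^2)\le15t+\tfrac19<\Delta.\]

\emph{Case $\eta\le\xi\le\frac14$.} Here $\Delta\ge\frac{11}{64}+\frac54(\xi+\eta)+4\eta\ge\frac{11}{64}+\frac{49}4t$. Also $R\le\frac{133}{64}-\frac54(\xi+\eta)-\frac34\eta\le\frac{133}{64}-\frac{59}8t$. Hence
\[9tR\le\tfrac{49}4t+(\tfrac{13}2t-66t^2)<\tfrac{49}4t+\tfrac16<\Delta.\]

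\emph{Case $\eta\le\xi$ and $\frac14\le\xi\le\frac34$.} Here $\Delta\ge\frac{31}{64}+\frac{21}4\eta$, which exceeds $\frac98$ if $\eta\ge\frac18$. If $\eta\le\frac18$, then $R\le\frac{113}{64}-\frac{17}8\eta$. Since $9t\le6\eta$, we obtain
\[9tR\le\tfrac{21}4\eta+(\tfrac{171}{32}\eta-\tfrac{51}4\eta^2)\le\tfrac{21}4\eta+\tfrac{30}{64}<\Delta.\qedhere\]
\end{proof}

A \emph{configuration} is a finite family $\mathcal A=(A_j,a_j)_j$, where $(A_j)$ is a partition into sets of positive measure and the $a_j$ are arbitrary points of $\R^2$. Put
\[\Phi_\lambda(\mathcal A)=\sum_j\Big(\int_{A_j}\|x-a_j\|^2dP+\lambda\chi(a_j)\Big)=\sum_j\Big(\int_{A_j}\|x-c(A_j)\|^2dP+K_j\Big),\]
where $K_j=K(A_j,a_j)$. Call $\lambda$ \emph{good} if $\Phi_\lambda(\mathcal A)\ge F(\lambda)$ for every configuration, with strict inequality whenever some $a_j$ lies outside $Q$.

\begin{lemma}\label{rec}
Let $0<\lambda\le\lambda_0$, and suppose that $\lambda/w_i$ is good for each $i\in I$. Then $\lambda$ is good. If moreover $\Phi_\lambda(\mathcal A)=F(\lambda)$, then $a_j\in S_i(Q)$ whenever $P(A_j\cap J_i)>0$.
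\end{lemma}

\begin{proof}
Let $\mathcal A_i$ be the configuration of the pairs $(S_i^{-1}A_j,S_i^{-1}a_j)$ with $P(A_j\cap J_i)>0$. Self-similarity and Lemmas~\ref{chi} and~\ref{upper} give
\[\Phi_\lambda(\mathcal A)\ge\sum_iw_i\Phi_{\lambda/w_i}(\mathcal A_i)\ge\sum_iw_iF(\lambda/w_i)=F(\lambda).\]
In the case of equality, all points of every $\mathcal A_i$ lie in $Q$. This is the last assertion, and it implies that all $a_j$ lie in $Q$.
\end{proof}

\begin{prop}\label{good}
Assume \textup{(A)} or \textup{(B)}, and put $\Lambda=\lambda_0/\min_iw_i$. Then every $\lambda\in(0,\Lambda]$ is good.
\end{prop}

\begin{proof}
For $\lambda\le\lambda_0$ we have $9\lambda\le\lambda/w_i\le\Lambda$. By Lemma~\ref{rec} and induction, it is enough to treat $\lambda\in[\lambda_0,\Lambda]$. Let $\mathcal A$ be a configuration, and let $k$ be the number of its heavy sets.

\emph{Assume \textup{(A)}}, so that $\Lambda=\frac34$. By \eqref{err} and \eqref{sums},
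\[\Phi_\lambda(\mathcal A)=V-\tfrac3{16}+\sum_j\big(K_j-\sigma_3(A_j)\big)=V+\tfrac14+\sum_j\big(K_j-\sigma_2(A_j)\big).\]
Light sets give strictly positive terms in the first sum, by Lemma~\ref{charge} and Proposition~\ref{three}. If $\lambda\ge\frac18$, they do so in the second sum as well, by Lemma~\ref{light}. For heavy sets we use $K_j\ge\lambda$, $\sigma_3\le\frac1{16}$ and $\sigma_2\le\frac14$. We obtain
\begin{align}
\Phi_\lambda(\mathcal A)&\ge V-\tfrac3{16}+k(\lambda-\tfrac1{16}),\label{b3}\\
\Phi_\lambda(\mathcal A)&\ge V+\tfrac14+k(\lambda-\tfrac14)\qquad(\lambda\ge\tfrac18).\label{b2}
\end{align}
Both inequalities are strict if some $a_j\notin Q$.

Now $F(\frac1{16})=V-\frac3{16}$, $F(\frac18)=V$, and $F(\lambda)=V+\lambda$ for $\lambda\ge\frac14$. So $\frac1{16}$ is good by \eqref{b3}, and $\frac14$ is good by \eqref{b2}. The value $\frac18$ is good by \eqref{b3} for $k\ge3$ and \eqref{b2} for $k\le2$.

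For $\lambda=\frac34$, inequality \eqref{b2} suffices unless $k=0$. In that case Lemma~\ref{charge} shows that all masses are at most $m_0=\frac23$, and that $K_j\ge f(m(A_j))$, where $f(m)=9m/(4+6m)$. The function $f$ is concave with $f(0)=0$, and $(\frac23,\frac13,0,\dots)$ majorizes the vector of masses. Therefore
\[\Phi_{3/4}(\mathcal A)\ge f(\tfrac23)+f(\tfrac13)=\tfrac54>V+\tfrac34.\]
So $\frac34$ is good. Since $\lambda_0/w_i\in\{\frac14,\frac34\}$, Lemma~\ref{rec} shows that $\lambda_0$ is good. Both $F(\lambda)$ and $\Phi_\lambda(\mathcal A)$ are affine in $\lambda$ between consecutive members of the list $\lambda_0,\frac1{16},\frac18,\frac14,\frac34$. So all intermediate values are good.

\emph{Assume \textup{(B)}}, so that $\Lambda\le1/(2p)$ and $V<1$. If $k=0$, then $\Phi_\lambda(\mathcal A)\ge D^2/2>V+\Lambda\ge F(\lambda)$. If $k\ge1$, use the centroids of the heavy sets as a quantizer, and assign each light set to one of them. Since $D^2/2>\frac92=(\operatorname{diam}Q)^2$, Lemma~\ref{charge} gives
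\[\Phi_\lambda(\mathcal A)\ge V_k+k\lambda,\]
strictly if some $a_j\notin Q$. It remains to show that $V_k+k\lambda\ge F(\lambda)$. For $k\le3$ this follows from Proposition~\ref{small}. For $k\ge4$ and $\lambda\ge g_1$ it follows from $F(\lambda)=V+\lambda$ and $V\le2g_1/(1-r^2)<3g_1$.

Thus all of $[g_1,\Lambda]$ is good, and so is $\lambda_0$, by Lemma~\ref{rec}. Applying this to an optimal set of $k$-means gives $V_k+k\lambda_0\ge F(\lambda_0)=v_4+4\lambda_0$. Hence $V_k+k\lambda\ge v_4+4\lambda\ge F(\lambda)$ for all $k\ge4$ and $\lambda\ge\lambda_0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Assume \textup{(A)} or \textup{(B)}, and let $n\ge1$.

$(i)$ The optimal sets of $n$-means are exactly the sets of type $T$, where $T$ ranges over the closed greedy sets of $n-1$ steps.

$(ii)$ $V_n=v_n$. That is, $V-V_n$ is the sum of the $n-1$ largest of the numbers $w_\omega g_k$, where $\omega\in I^*$ and $k\in\{1,2,3\}$.

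$(iii)$ The closed greedy sets of $n$ steps are exactly the sets $T\cup\{(\omega,k_\omega)\}$, where $T$ is a closed greedy set of $n-1$ steps and $\omega$ is a leaf of $T$ maximizing $w_\omega g_{k_\omega}$.
\end{theorem}

\begin{proof}
We show by induction that $V_n=v_n$, and that every optimal set has the form stated in $(i)$. The converse in $(i)$ then follows from Lemma~\ref{upper}. The case $n=1$ is trivial, and Propositions~\ref{two}, \ref{three} and~\ref{small} cover $n=2,3$.

Let $n\ge4$ and $\lambda=\gamma_n\le\lambda_0$. Let $\alpha\in\mathcal C_n$, and let $\mathcal A$ be the configuration formed by $\alpha$ and a Voronoi partition. By Proposition~\ref{good},
\[F(\lambda)\le\Phi_\lambda(\mathcal A)\le V_n+n\lambda\le v_n+n\lambda=F(\lambda).\]
So $V_n=v_n$, and the equality case of Lemma~\ref{rec} applies. The squares $S_i(Q)$ are disjoint, so each cell lies almost surely in a single $J_i$.

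Let $\alpha_i$ consist of the points whose cells lie in $J_i$, and let $n_i=\card(\alpha_i)$. Then $1\le n_i<n$ and $\sum_in_i=n$. If $d_i$ is the distortion error of $S_i^{-1}\alpha_i$, then
\[V_n=\sum_iw_id_i\ge\sum_iw_iV_{n_i}\ge V_n.\]
The last inequality comes from placing a scaled optimal set of $n_i$-means in each $J_i$. Hence each $S_i^{-1}\alpha_i$ is optimal. By induction it is of type $T_i$ for a closed greedy set $T_i$ of $n_i-1$ steps. So $\alpha$ is of type
\[T=\{(\emptyset,1),(\emptyset,2),(\emptyset,3)\}\cup\{(i\omega,k):i\in I,\ (\omega,k)\in T_i\}.\]
This closed set has $n-1$ steps, and its total gain is $V-\sum_iw_iV_{n_i}=V-v_n$. Therefore it is greedy. This proves $(i)$ and $(ii)$.

For $(iii)$, every step outside a closed set $T$ equals or succeeds a step $(\omega,k_\omega)$ with $\omega$ a leaf. So the largest gain outside $T$ is attained at such a step, and the sets described are closed and greedy. Conversely, a nonempty closed greedy set contains a step of least gain with no successor in the set. Deleting that step leaves a closed greedy set.
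\end{proof}

\section{Some consequences and observations}

We return to the original coordinates, in which $(\omega,k)$ has gain $(1-r)^2w_\omega g_k$. Let $P_0$ be the measure of \cite{R}, that is, case (A) with $r=\frac13$. As there, let $a(\omega)$ and $a(\omega i,\omega j)$ denote the centroids of $J_\omega$ and $J_{\omega i}\cup J_{\omega j}$.

Under (A) there is just one set $\alpha(T)$ of type $T$. According as $k_\omega=1,2,3$, a leaf $\omega$ contributes
\[\{a(\omega)\},\qquad\{a(\omega1,\omega3),a(\omega2,\omega4)\},\qquad\{a(\omega1,\omega2),a(\omega3),a(\omega4)\}.\]
The set $\alpha(T)$ determines $T$, because $(\omega,k)\in T$ if and only if $\card(\alpha(T)\cap J_\omega)>k$.

\begin{remark}\label{rule}
For $P_0$, the cells of $a(\omega)$, $a(\omega1,\omega3)$ and $a(\omega1,\omega2)$ have errors $\frac{63}{288}w_\omega$, $\frac{31}{576}w_\omega$ and $\frac{39}{1152}w_\omega$. The corresponding refinements gain $\frac19w_\omega$, $\frac1{18}w_\omega$ and $\frac1{36}w_\omega$. The rule of \cite{R} compares the errors of the cells. By Theorem~\ref{main}$(iii)$, it becomes correct if errors of these three kinds are divided by $63$, $31$ and $39$, respectively, before they are compared.

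Table~\ref{tab2} shows the first values. The two rules differ at $n=7,8,9$. For instance, the only optimal set of eight-means is
\[\{a(1),\,a(2),\,a(31,32),\,a(33),\,a(34),\,a(41,42),\,a(43),\,a(44)\}.\]
\end{remark}

\begin{table}[ht]
\begin{tabular}{|c|ccccccccccc|}
\hline
$n$&2&3&4&5&6&7&8&9&10&11&12\\ \hline
Theorem~\ref{main}&279&135&63&51&39&33&27&23&19&16&13\\
Rule of \cite{R}&279&135&63&51&39&35&31&25&19&16&13\\ \hline
\end{tabular}
\medskip
\caption{Errors of the partitions for $P_0$, multiplied by $2592$.}\label{tab2}
\end{table}

It was conjectured in \cite{R} that the optimal sets for $P_0$ admit no closed formula. The term is informal, but the following description makes no reference to smaller values of $n$.

\begin{cor}
For $0\le j\le\ell$ and $k\in\{1,2,3\}$, put
\[\Gamma_{\ell jk}=\frac{3^j}{9\cdot2^{k-1}\cdot72^\ell},\qquad M_{\ell j}=2^\ell\binom\ell j,\qquad N(\lambda)=\sum_{\Gamma_{\ell jk}>\lambda}M_{\ell j}.\]
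Given $n\ge2$, let $\lambda=\Gamma_{\ell'j'k'}$ be the one of these numbers for which $N(\lambda)<n-1\le N(\lambda)+M_{\ell'j'}$. The optimal sets of $n$-means for $P_0$ are the sets $\alpha(T)$, where $T$ consists of all steps of gain greater than $\lambda$ and any $n-1-N(\lambda)$ steps of gain $\lambda$. Moreover,
\[\card(\mathcal C_n)=\binom{M_{\ell'j'}}{n-1-N(\lambda)},\qquad V_n=\frac7{32}-(n-1)\lambda-\sum_{\ell,j,k}M_{\ell j}(\Gamma_{\ell jk}-\lambda)_+.\]
\end{cor}

\begin{proof}
There are $M_{\ell j}$ words of length $\ell$ with exactly $j$ letters in $\{3,4\}$. For each such word $\omega$, the step $(\omega,k)$ has gain $\Gamma_{\ell jk}$. These numbers are distinct: the exponent of $2$ determines $\ell$ and $k$, and then the exponent of $3$ determines $j$. Gains decrease strictly along $\prec$, so every greedy set is closed. Now apply Theorem~\ref{main}.
\end{proof}

For nonarithmetic self-similar measures, the existence of the quantization coefficient is known from renewal theory (see P\"otzelberger \cite{P}). In our setting Theorem~\ref{main} gives its value.

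\begin{cor}\label{coef}
Assume \textup{(A)} or \textup{(B)}, and suppose that the numbers $\log w_i$ generate a dense subgroup of $\R$, as they do for $P_0$. Define $s\in(0,1)$ by $\sum_iw_i^s=1$, and put $\kappa=2s/(1-s)$ and $\mu=-\sum_iw_i^s\log w_i$. Then
\[\lim_{n\to\infty}n^{2/\kappa}V_n=(1-r)^2\,\frac\kappa2\Big(\frac{g_1^s+g_2^s+g_3^s}{s\mu}\Big)^{1/s}.\]
\end{cor}

\begin{proof}
The function $z(x)=e^{-sx}\card\{\omega:w_\omega\ge e^{-x}\}$ vanishes for $x<0$. For $x\ge0$ it satisfies $z(x)=e^{-sx}+\sum_iw_i^sz(x+\log w_i)$. The key renewal theorem \cite[XI.1]{Fe} gives $z(x)\to\mu^{-1}\int_0^\infty e^{-su}du$. That is,
\begin{equation}\label{ren}
\card\{\omega:w_\omega\ge t\}\sim t^{-s}/(s\mu)\qquad(t\to0).
\end{equation}
So the $j$th largest of the numbers $w_\omega g_k$ is asymptotic to $(C/j)^{1/s}$, where $C=\sum_kg_k^s/(s\mu)$. The sum of all gains is $V_1$. Hence $V_n\sim(1-r)^2\sum_{j\ge n}(C/j)^{1/s}$, and $1/s-1=2/\kappa$.
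\end{proof}

\begin{cor}
For all sufficiently large $n$, no set produced by the induction formula of \cite{R} is an optimal set of $n$-means for $P_0$.
\end{cor}

\begin{proof}
Give the steps $(\omega,1)$, $(\omega,2)$, $(\omega,3)$ the priorities $w_\omega$, $\frac{31}{126}w_\omega$, $\frac{13}{84}w_\omega$. These are proportional to the cell errors in Remark~\ref{rule}, and they decrease strictly along $\prec$. So the formula produces a set $\alpha(T)$, where $T$ contains all steps of priority greater than some $t$ and none of smaller priority. Here $t\to0$ as $n\to\infty$.

By \eqref{ren}, for small $t$ there are words with $t<w_\omega<1.4\,t$ and $2.8\,t<w_{\omega'}<4t$. Then $(\omega,1)\in T$ and $(\omega',2)\notin T$, although $w_{\omega'}g_2>w_\omega g_1$. Thus $T$ is not greedy. Since $\alpha(T)$ determines $T$, it is not optimal.
\end{proof}

The bound in (B) is best possible up to the value of the constant.

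\begin{prop}
Let $p_1=p\le\frac19$, $p_2=p_3=p_4=(1-p)/3$, and $3p\le r\le\frac13$. Then the conclusion of Theorem~\ref{main} fails for $n=3$.
\end{prop}

\begin{proof}
We use the coordinates of Section~2. The partition $\{\{1,2\},\{3\},\{4\}\}$ is minimal. Its first two centroids are $a=\eps_1+(1-\delta,0)$ and $b=\eps_1+(0,1)$, where $\delta=3p/(1+2p)$. The upper left corner of $J_1$ is $x=\eps_1+(u_1,u_2)$, where $u_1\le0\le u_2$ and
\[u_2-u_1=\frac r{1-r}>\frac{3p}{1-p}=\frac\delta{1-\delta}.\]
Hence $\|x-a\|^2-\|x-b\|^2\ge-2\delta+2(1-\delta)(u_2-u_1)>0$. Since $x$ is in the support of $P$, a part of $J_1$ of positive measure is closer to $b$ than to $a$. So $V_3<r^2V+W_3$, the error of the partition. The three centroids also fail the centroid condition: a positive mass of $J_1$ joins the cell of $b$, whereas that cell contains $J_3$ and nothing of $J_4$, so its centroid lies strictly below $b$.
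\end{proof}

\begin{remark}
We have not determined the exact set of parameters for which the conclusion of Theorem~\ref{main} holds. In particular, the uniform measure with $r=\frac13$ studied in \cite{CR} satisfies neither (A) nor (B). The self-affine problem posed at the end of \cite{R} is also outside the scope of our argument, since Lemma~\ref{rec} requires the maps to be similarities.
\end{remark}

\begin{thebibliography}{GL2}

\bibitem[A]{A} P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward, \emph{Relax, no need to round: integrality of clustering formulations}, arXiv:1408.4045.

\bibitem[CR]{CR} D. \c C\"omez and M. K. Roychowdhury, \emph{Quantization for uniform distributions of Cantor dusts on $\R^2$}, arXiv:1511.01990.

\bibitem[Fe]{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem[Fo]{Fo} B. Fox, \emph{Discrete optimization via marginal analysis}, Management Sci. 13 (1966), 210--216.

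\bibitem[GL1]{GL1} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem[GL2]{GL2} S. Graf and H. Luschgy, \emph{The quantization of the Cantor distribution}, Math. Nachr. 183 (1997), 113--133.

\bibitem[JV]{JV} K. Jain and V. V. Vazirani, \emph{Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation}, J. ACM 48 (2001), 274--296.

\bibitem[KN]{KN} S. Karlin and A. Novikoff, \emph{Generalized convex inequalities}, Pacific J. Math. 13 (1963), 1251--1279.

\bibitem[K]{K} W. Kreitmeier, \emph{Optimal quantization for uniform distributions on Cantor-like sets}, Acta Appl. Math. 105 (2009), 339--372.

\bibitem[NW]{NW} A. Nellore and R. Ward, \emph{Recovery guarantees for exemplar-based clustering}, arXiv:1309.3256.

\bibitem[P]{P} K. P\"otzelberger, \emph{The quantization error of self-similar distributions}, Math. Proc. Cambridge Philos. Soc. 137 (2004), 725--740.

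\bibitem[LR]{LR} L. Roychowdhury, \emph{Optimal quantization for nonuniform Cantor distributions}, arXiv:1512.00379.

\bibitem[R]{R} M. K. Roychowdhury, \emph{Optimal quantizers for a nonuniform distribution on a Sierpi\'nski carpet}, arXiv:1605.02281.

\end{thebibliography}

\end{document}
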